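# The time–sensitivity trade-off for identifying subcohorts with a sparse linear test

Claude

*Autonomous unpublished manuscript*

## Overview & Key Findings

Patient profiles lie in $[-1,1]^d$. Suppose that a linear test of $\ell_1$-norm at most 1 separates a fraction $\mu$ of the cases from all controls, with margin $\gamma$. Put $L=\ln(e/\mu)$. We determine how much of this subcohort can be recovered in a given time, in the worst case, without selecting a control.

- ▶ **Algorithm:** For each integer $j\ge 12L/\gamma$, in time $(2d+2)^j\cdot\mathrm{poly}$, we find a test with the same norm bound, half the margin and no false positives. Its sensitivity is at least $\frac{\mu}{8}\exp\big(-48L^2/(\gamma^2j)\big)$.
- ▶ **Oracle Lower Bound:** Let $\gamma\le1/20$ and $\mu\le1/5$. If the controls are accessed by linear optimization, then the threshold $L/\gamma$ and the exponent $L^2/(\gamma^2j)$ are optimal up to constant factors, until $j$ reaches order $L/\gamma^2$.
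- ▶ **General Lower Bound:** Assume the randomized Satisfiability Hypothesis and fix $\mu\le 1/5$. Then the trade-off is optimal among all algorithms as $\gamma\to0$, up to factors $\gamma^{-o(1)}$ in the exponents.
- ▶ **Dual Hyperplanes:** This conditional bound holds even if the algorithm may intersect $\mathrm{poly}(1/\gamma)$ tests of arbitrary norm and margin.

## 1. Motivation: What Does a Test Without False Positives Cost?

**From a Set of Patients to a Test:** Worah (2026) seeks a sparse linear test that picks out 10–20% of the disease cases and almost no controls. His Goemans–Williamson rounding has expected sensitivity $0.820\,\mathrm{OPT}$. That guarantee concerns the rounded set of patients. The set may contain controls, and margins are preserved in expectation.

A trial enrolls patients by applying the test. We therefore ask what sensitivity can be guaranteed for the test itself when it must exclude every control.

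**Why Do Earlier Results Not Answer This?**

- ▶ **One-Sided Learning:** The objective is that of heuristic or reliable learning (Pitt & Valiant, 1988; Kalai, Kanade & Mansour, 2012). The algorithms of Kanade & Thaler (2014) return polynomial thresholds rather than linear tests.
- ▶ **Near-Optimal Linear Tests:** Exponents of order $1/\gamma^2$ go back to Ben-David & Simon (2000). In our geometry, Diakonikolas, Kane & Manurangsi (2020) approximate the classification error in time $d^{O(1/\gamma^2)}$. They prove a matching Gap-ETH lower bound for error ratios below 2, against learners that keep most of the margin. This is the closest earlier work. It leaves open what sensitivity is attainable in less time.
- ▶ **Small Nearly Pure Regions:** Alman, Patel & Servedio (2026), Patel & Vempala (2026) and Lu (2026) balance the mass of such a region against the cost of finding it. Their running times are exponential in roughly $\sqrt d$. Euclidean dimension reduction does not help here, since the Euclidean margin can be of order $\gamma/\sqrt d$.

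> **Trade-off Principle**
>
> Fix $\mu\le1/5$, let $\gamma\to0$, and let $N$ be the input length. Under the randomized Satisfiability Hypothesis, the best guaranteed sensitivity with no false positives is as follows.
>
> | Time $N^{O(\gamma^{-\alpha})}$ | Sensitivity |
> |---|---|
> | $\alpha<1$ | less than $\exp(-\gamma^{-\kappa})$, for every $\kappa$ |
> | $1\le\alpha<2$ | $\exp\big(-\gamma^{-(2-\alpha)+o(1)}\big)$ |
> | $\alpha=2$ | at least $(1-\varepsilon)\mu$, for every fixed $\varepsilon>0$ |

The last row is expected from the earlier work. The contribution of this paper is the first two rows, including the jump at $\alpha=1$.

## 2. Abstract Problem, LP Algorithm & Guarantees

**Abstract Problem Statement:** The cases $U$ and controls $V$ are nonempty finite multisets of rational points in $[-1,1]^d$. Coordinates are called *genes*.

A *test* is an open or closed halfspace. A *$\rho$-fold test* is an intersection of at most $\rho$ tests. A set $E$ is *clean* if it contains no control, and its *sensitivity* is $\operatorname{sens}(E)=|E\cap U|/|U|$. For rational $\gamma\in(0,1]$, put
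$$K=\{(h,c):\ \|h\|_1\le1,\ |c|\le1,\ \langle h,v\rangle\le c\ \ \forall v\in V\},$$
$$\mathrm{OPT}_\gamma=\max_{(h,c)\in K}\operatorname{sens}\{x:\langle h,x\rangle\ge c+\gamma\}.$$

Worah's norm bound $s$ and margin $\theta$ correspond to $\gamma$ of order $\theta/s$, after reversing signs and absorbing $c$ into a constant gene. He divides by $|U|+|V|$ in the sensitivity, which does not affect ratios to the optimum.

**Vote-Weighted LP (Algorithm 1):** A *voter* is one of the $2d+2$ functions $x\mapsto\pm x_a$ and $x\mapsto\pm1$. Given $j$, do the following for every tuple of voters $(f_1,\dots,f_j)$ and every $q\in\{1,\dots,j\}$.

1. For each case $u$, consider $j$ independent coins with heads probabilities $(1+f_i(u))/2$. Compute the probability $W(u)$ of at least $q$ heads.
2. Solve the linear program
$$\max_{(h,c)\in K}\ \frac1{|U|}\sum_{u\in U}W(u)\,\min\Big\{1,\ \frac{2(\langle h,u\rangle-c)}{\gamma}-1\Big\}.$$

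Return the solution whose test $\{x:\langle h,x\rangle>c+\gamma/2\}$ has the largest sensitivity.

**Theorem 1 (algorithm).** *Let $0<\mu\le\mathrm{OPT}_\gamma$ and $L=\ln(e/\mu)$. Algorithm 1 is deterministic, runs in time $(2d+2)^j\,\mathrm{poly}(N,j)$, and returns a clean test with the following guarantees.*

*(a) If $j\ge12L/\gamma$, its sensitivity is at least $\frac\mu8\exp\big(-48L^2/(\gamma^2j)\big)$.*

*(b) If $0<\varepsilon\le\frac12$ and $j\ge128\gamma^{-2}\ln\frac2{\varepsilon\mu}$, its sensitivity is at least $(1-\varepsilon)\mu$.*

**Oracle Access to Controls:** A *control oracle* takes $h$ and returns the lexicographically first $v\in V$ maximizing $\langle h,v\rangle$. This gives a separation oracle for $K$. By the ellipsoid method, Algorithm 1 needs only $d^{j+O(1)}$ oracle calls for fixed $j$, provided $|U|$ and the bit lengths of individual profiles are polynomial in $d$.

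**Theorem 2 (oracle lower bound).** *There is an absolute constant $c_0>0$ with the following property. Fix $\gamma\le1/20$, $\mu\in(0,1/5]$, an integer $j\ge1$ and $t\ge2$. Put $L=\ln(e/\mu)$, and suppose that*
$$j\le c_0L/\gamma\qquad\text{or}\qquad t\le c_0L^2/(\gamma^2j).$$
*Consider any randomized algorithm that reads $U$ and makes at most $d^j$ calls to the control oracle. For all large $d$, there is an instance with $|U|=O(d)$ and $\mathrm{OPT}_\gamma\ge\mu$ on which it outputs a clean test of sensitivity at least $e^{-t}$ with probability $O(1/d)$. The implied constants depend on the fixed parameters.*

**Explicit Controls:** ETH, and with it Gap-ETH, was refuted in 2026; see MIT Hardness Group (2026). We use the randomized form of the weaker Satisfiability Hypothesis of Stearns & Hunt (1990).

**Hypothesis (rSH).** For no $\varepsilon>0$ does a bounded-error randomized algorithm decide satisfiability of CNF formulas of length $n$ in time $O(2^{n^{1-\varepsilon}})$.

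**Theorem 3 (general lower bound).** *Assume rSH. Fix $\mu\in(0,1/5]$, $B\ge1$, $\alpha\ge0$ and $\kappa>0$ such that*
$$\alpha<1\qquad\text{or}\qquad\alpha+\kappa<2.$$
*No randomized algorithm running in time $\exp(\gamma^{-B})\,N^{O(\gamma^{-\alpha})}$ does the following for all sufficiently small $\gamma$: given $(U,V,\gamma)$ with $\mathrm{OPT}_\gamma\ge\mu$, output with probability at least $2/3$ a clean $\lceil\gamma^{-B}\rceil$-fold test of sensitivity at least $\exp(-\gamma^{-\kappa})$.*

**Standard Tools:** Besides the Chernoff, Hoeffding and Berry–Esseen inequalities, we use two facts.

- ▶ **Change of Measure:** If $P'$ has a density with respect to $P$, then Cauchy–Schwarz gives
$$P(E)\ge P'(E)^2\big/\,\mathbb E_P\big[(dP'/dP)^2\big].\tag{1}$$
- ▶ **Sampling Bound:** For any distribution on $\mathbb R^d$, an independent sample of size $O(\rho d\log(2\rho)\,\delta^{-2}\log(2/\delta))$ estimates the masses of all $\rho$-fold tests simultaneously to within $\delta$, with probability at least $0.99$ (Vapnik & Chervonenkis, 1971; Blumer et al., 1989).

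## 3. Upper Bound: A Supermajority Vote Isolates the Subcohort

**Summary:** We sample voters from an optimal test, as in Maurey's method (Pisier, 1981). With $j\ll1/\gamma^2$ voters, their average is too noisy to classify patients. A rare supermajority is nevertheless much likelier inside the subcohort than on the wrong side of the optimal test. Lovett (2016) uses a related amplification for communication matrices, and Alman, Patel & Servedio (2026) and Lu (2026) use Gaussian versions. Here the vote only weights the cases, while the LP enforces every control constraint exactly.

**Proof of Theorem 1.** The weights are computed by dynamic programming, which gives the running time. The output is clean because it comes from $K$.

Fix an optimal $(h^*,c^*)$, and set
$$z(x)=\tfrac12(\langle h^*,x\rangle-c^*),\qquad g=\gamma/2,\qquad\varphi(z)=\min\{1,\,2z/g-1\}.$$
Since $\|h^*\|_1+|c^*|\le2$, the function $z(\cdot)$ is a convex combination of voters. Any unused weight is split equally between the constants $+1$ and $-1$.

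Draw $f_1,\dots,f_j$ independently from this combination. Then $\mathbb E\,W(u)=\psi(z(u))$, where
$$\psi(z)=\Pr\big[\mathrm{Bin}\big(j,\tfrac{1+z}2\big)\ge q\big]$$
is increasing in $z$.

Each summand of the LP objective is at most the indicator of $\langle h,u\rangle>c+\gamma/2$. So the output sensitivity is at least every LP value. Each LP value is at least the objective at $(h^*,c^*)$. Averaging over the voters, the output sensitivity is at least
$$\frac1{|U|}\sum_{u}\psi(z(u))\,\varphi(z(u))\ \ge\ \mu\,\psi(g)-\max_{y\ge0}\ y\,\psi\big(\tfrac{g(1-y)}2\big).\tag{2}$$
The maximum ranges over those $y$ for which the argument of $\psi$ is at least $-1$. For the inequality, note that $\varphi=1$ on $[g,1]$, that $\varphi\ge0$ on $[g/2,g]$, and that $\varphi(g(1-y)/2)=-y$.

*(a)* Put $p_0=(1+g)/2\in[\frac12,\frac34]$, $q=\lceil jp_0+2L/\gamma\rceil$ and $\Delta=q-jp_0$. Then
$$2L/\gamma\le\Delta\le3L/\gamma\le j/4,$$
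so $q\le j$. For $-1<z\le g$ and $p=(1+z)/2$,
$$\psi'(z)=\frac12\sum_{i\ge q}\binom ji p^i(1-p)^{j-i}\,\frac{i-jp}{p(1-p)}\ \ge\ 2\Delta\,\psi(z)\ \ge\ \frac{2L}g\,\psi(z).$$
Integrating gives $\psi(g(1-y)/2)\le\psi(g)e^{-L(1+y)}$. Since $ye^{-Ly}\le1$ and $e^{-L}=\mu/e$, the right side of (2) is at least $\mu\psi(g)/2$.

A binomial variable with integer mean has that mean as a median (Kaas & Buhrman, 1980). Hence $j$ coins of bias $q/j$ show at least $q$ heads with probability at least $1/2$. Comparing them with coins of bias $p_0$ through (1),
$$\psi(g)\ge\frac14\Big(1+\frac{(\Delta/j)^2}{p_0(1-p_0)}\Big)^{-j}\ge\frac14\exp\Big(-\frac{16\Delta^2}{3j}\Big)\ge\frac14\exp\Big(-\frac{48L^2}{\gamma^2j}\Big).$$

*(b)* Take $q=\lceil j(1+3g/4)/2\rceil$ and put $J=j\gamma^2/128\ge1$. Hoeffding's inequality gives $\psi(g)\ge1-e^{-J}$ and
$$y\,\psi(g(1-y)/2)\le y\,e^{-J(1+2y)^2}\le e^{-J}.$$
So the right side of (2) is at least $\mu-2e^{-J}\ge(1-\varepsilon)\mu$. ∎

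## 4. Hard Cases: Every Sensitive Test Contains a Short Vector

**Summary:** Both lower bounds use cases that are independent noise. The subcohort is hidden entirely in the choice of controls.

In Sections 4–6, we take $\gamma\le1/20$, $\mu\le1/5$, $t\ge2$ and
$$k=\lfloor10^{-4}L/\gamma^2\rfloor.$$
For a set $A$ of $k$ genes, let $h_A=\mathbf 1_A/k$. For an integer $Q\ge1$, let $\mathcal D$ be uniform on $\{-\frac12,-\frac12+\frac1Q,\dots,\frac12\}^d$.

Diakonikolas, Kane & Manurangsi (2020) also use anti-concentration to obtain a margin of order $1/\sqrt k$ from $k$ coordinates. Part (b) below is the standard level-one inequality.

**Lemma 4.** *There are absolute constants $k_0,C_0\ge1$ such that:*

*(a) If $k\ge k_0$, then $\mathcal D(\langle h_A,x\rangle\ge2\gamma)\ge1.1\mu$ for every $A$.*

*(b) If $\mathcal D(E)>0$, the centroid $w=\mathbb E[x\mid x\in E]$ satisfies $\|w\|_\infty\le\frac12$ and $\|w\|_2^2\le\frac12\ln(1/\mathcal D(E))$.*

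*(c) If $\|h\|_2=1$ and $I$ is an interval of length $\zeta\in[1/Q,1]$, then $\mathcal D(\langle h,x\rangle\in I)\le C_0\sqrt\zeta$.*

**Proof.** Each coordinate is symmetric, with variance $\sigma^2\ge1/12$.

(a) Multiply the probabilities of each coordinate in $A$ by $1+2\gamma x_a/\sigma^2$, which is positive. The new mean is $2\gamma$, and the new variance is at least $\frac1{12}-\frac1{100}$. By Berry–Esseen, the event now has probability at least $0.49$ if $k_0$ is large.

The likelihood ratio has second moment at most $(1+48\gamma^2)^k\le e^{L/200}$. By (1), the original probability is at least $0.24(\mu/e)^{1/200}$. This exceeds $1.1\mu$ for $\mu\le1/5$.

(b) The first bound is immediate. For the second, Jensen's inequality and Hoeffding's lemma give
$$e^{4\|w\|_2^2}\le\mathbb E\big[e^{4\langle w,x\rangle}\mid E\big]\le e^{2\|w\|_2^2}/\mathcal D(E).$$

(c) If some $|h_a|\ge\sqrt\zeta$, condition on the other coordinates. Then $x_a$ must lie in an interval of length at most $\sqrt\zeta$, which has probability at most $\sqrt\zeta+1/Q\le2\sqrt\zeta$. Otherwise Berry–Esseen bounds the probability by $O(\zeta+\|h\|_\infty)=O(\sqrt\zeta)$. ∎

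**The Cases:** Let $U$ be a sample from $\mathcal D$, of the size given by the sampling bound, such that
$$|\operatorname{sens}(E)-\mathcal D(E)|\le\min\{\mu/10,\ e^{-t}/2\}\quad\text{for all $\rho$-fold tests }E.\tag{3}$$
When $k\ge k_0$, Lemma 4(a) gives
$$\langle h_A,v\rangle\le\gamma\ \text{ for all }v\in V\quad\Longrightarrow\quad\mathrm{OPT}_\gamma\ge\mu.\tag{4}$$

**The Two Regimes:** Both constructions use an integer $r$ satisfying
$$k\ge k_0,\qquad\min\{r,\ 2\sqrt{rt}\}\le\gamma k/2.\tag{5}$$
Informally, the algorithm cannot afford to locate $r$ genes of $A$. Since $\gamma k$ has order $L/\gamma$, the two terms of the minimum give the two regimes of the trade-off.

## 5. Oracle Lower Bound: Hiding the Gene Panel

**Proof of Theorem 2.** Take $Q=\rho=1$ and $r=j+1$. If $c_0$ is small, either hypothesis forces $L/\gamma$ to be large. Then $k\ge k_0$ and $\gamma k\ge L/(2\cdot10^4\gamma)$. Since $r\le2j$, either hypothesis also gives (5).

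Fix $U$ satisfying (3), with $|U|=O(d)$. Define
$$V_0=\{v\in(\tfrac1d\mathbb Z)^d:\ \|v\|_\infty\le1,\ \|v\|_2^2\le t\},\qquad V_A=\{v\in V_0:\ \langle h_A,v\rangle\le\gamma\}.$$
By (4), every instance $(U,V_A)$ has $\mathrm{OPT}_\gamma\ge\mu$.

*Every test $E$ of sensitivity at least $e^{-t}$ meets $V_0$.* By (3), $\mathcal D(E)\ge e^{-t}/2$. Its centroid $w$ lies in $E$ by convexity, and $\|w\|_2^2\le(t+\ln2)/2$ by Lemma 4(b). Round each coordinate to a multiple of $1/d$, in the direction of the inward normal of $E$. The result stays in $E$ and moves by at most $d^{-1/2}$. It therefore lies in $V_0$ for large $d$.

*A fixed $v\in V_0$ almost always lies in $V_A$.* Let $A$ be uniformly random, and put $H=\{a:|v_a|>\gamma/2\}$. Then $|H|\le4t/\gamma^2$. If $|A\cap H|<r$, Cauchy–Schwarz and (5) give
$$\sum_{a\in A}v_a\le\gamma k/2+\min\{r,\sqrt{rt}\}\le\gamma k.$$
Hence $\Pr[v\notin V_A]\le(|H|k/d)^r=O(d^{-j-1})$.

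Now fix the algorithm's coins and run it on $(U,V_0)$. Record its at most $d^j$ oracle answers. If its output has sensitivity at least $e^{-t}$, also record a point of $V_0$ in that output.

With probability $1-O(1/d)$ over $A$, all recorded points lie in $V_A$. Since $V_A\subseteq V_0$, the run on $(U,V_A)$ is then identical. Its output either has sensitivity below $e^{-t}$ or contains a control. Averaging over the coins gives one $A$ on which the success probability is $O(1/d)$. ∎

## 6. General Lower Bound: Encoding Satisfiability in the Controls

**Summary:** The hidden panel now encodes a satisfying assignment. The reduction does not know this assignment, so each control must be certifiably compatible with every satisfying assignment. Yet if the formula is far from satisfiable, the controls must meet every sensitive test. The key point is that a short vector has few large coordinates, and a few Boolean variables witness all conflicts among them.

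We use the following consequence of Dinur's (2007) PCP theorem, stated in MIT Hardness Group (2026, Corollary 5.1 and Theorem 7.1(b)).

**Fact 5.** *Assume rSH. There is $\varepsilon_0\in(0,1)$ such that, for every $\varepsilon>0$, no bounded-error randomized algorithm running in time $O(2^{M^{1-\varepsilon}})$ distinguishes satisfiable 3CNF formulas with $M$ clauses from those in which every assignment violates more than $\varepsilon_0M$ clauses.*

Call formulas of the second kind *far*. The next statement is unconditional.

**Proposition 6.** *For each $\varepsilon_0\in(0,1)$ there is $C\geq 1$ with the following property. Let $1/\gamma\ge20$, $t\ge2$ and $\rho,b\ge1$ be integers, and let $\mu\in(0,1/5]$. Suppose that $r=\lceil b\ln(2/\varepsilon_0)\rceil$ satisfies (5), and put $\Pi=t+\rho+b+L+1/\gamma$.*

*A randomized reduction maps a 3CNF formula with $M\ge\Pi^C$ clauses to $(U,V)$ in time $\exp(\Pi^C\ln M+CM/b)$. With probability at least $0.9$:*

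- *if the formula is satisfiable, then $\mathrm{OPT}_\gamma\ge\mu$;*
- *if it is far, then every clean $\rho$-fold test has sensitivity less than $e^{-t}$.*

We build the instance in Steps A–C and prove the proposition in Step D.

### A. Genes

This step follows the clique reduction of Chalermsook et al. (2017). Form $k$ groups of clauses, placing each clause in each group independently with probability $1/b$. We require that:

- each group has at most $2M/b$ clauses;
- any $r$ distinct groups together miss at most $\varepsilon_0M$ clauses.

A clause is missed by $r$ given groups with probability at most $e^{-r/b}\le\varepsilon_0/2$. So the requirements fail with probability at most
$$ke^{-M/(3b)}+k^re^{-\varepsilon_0^2M/2}\le0.01,$$
provided $C$ is large. If a group is too big, the reduction stops with an arbitrary output.

Let $X_i$ be the set of variables in group $i$. A gene is a pair $(i,\pi)$, where $\pi\in\{0,1\}^{X_i}$ satisfies every clause of the group. Thus $d\le k2^{6M/b}$. If some group has no gene, the formula is unsatisfiable and we output $U=V=\{0\}$.

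Two genes *conflict* if they disagree on a shared variable. Distinct genes of one group always conflict. If the formula is far, then
$$\text{every conflict-free set has fewer than }r\text{ genes.}\tag{6}$$
Indeed, $r$ conflict-free genes come from distinct groups, and they extend to an assignment violating at most $\varepsilon_0M$ clauses.

### B. Safe Envelopes

Put $\beta=\gamma/2$ and $m=16t/\gamma^2$. Let $Y$ be a set of at most $m^2$ variables. A *type* is a pair $(i,\pi')$ with $\pi'\in\{0,1\}^{X_i\cap Y}$. The gene $(i,\pi)$ has type $(i,\pi|_{X_i\cap Y})$.

An *envelope* consists of such a set $Y$ and a function $\omega$ from types to $\{\beta,2\beta,\dots,1\}$ that equals $\beta$ on all but at most $m$ types. It is *safe* if
$$\sum_{i=1}^k\omega(i,\xi|_{X_i\cap Y})\le\gamma k\qquad\text{for every }\xi\in\{0,1\}^Y.$$
Giving each gene the value of its type, we also view $\omega$ as a vector in $[\beta,1]^d$.

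There are at most $(3M+1)^{m^2}(1+k2^{m^2}/\beta)^m$ envelopes. Safety is checked on at most $2^{m^2}$ assignments. So all safe envelopes can be listed in time $\exp(\Pi^{O(1)}\ln M)$. The constant envelope $\beta$ is always safe.

**Lemma 7.** *Suppose (6) holds. If $\|w\|_\infty\le\frac12$ and $\|w\|_2^2\le t$, then some safe envelope has $\omega_a\ge2|w_a|$ for every gene $a$.*

**Proof.** Let $H=\{a:2|w_a|>\beta\}$. Then $|H|\le4t/\beta^2=m$. For every conflicting pair in $H$, put into $Y$ one variable on which the pair disagrees. Distinct genes of $H$ now have distinct types.

Give the type of each $a\in H$ the value $\beta\lceil2|w_a|/\beta\rceil$, which is at most $\min\{1,\beta+2|w_a|\}$. Give all other types the value $\beta$. Then $\omega_a\ge2|w_a|$ for all $a$.

To check safety, fix $\xi\in\{0,1\}^Y$. Let $H_\xi$ consist of the genes in $H$ that agree with $\xi$ wherever both are defined. If two of them conflicted, they would disagree on a variable of $Y$, which is impossible. So $|H_\xi|<r$ by (6). By Cauchy–Schwarz and (5),
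$$\sum_i\omega(i,\xi|_{X_i\cap Y})\le\beta k+2\sum_{a\in H_\xi}|w_a|\le\frac{\gamma k}2+\min\{r,2\sqrt{rt}\}\le\gamma k.\qquad∎$$

### C. Filling an Envelope

We now place points inside each envelope. The argument is in the spirit of results on random sign polytopes (Litvak et al., 2005). Let $C_1$ be a large absolute integer, and put
$$R=C_1\rho,\qquad\zeta=\Big(\frac{e^{-t}}{4C_0\rho}\Big)^2,\qquad Q=\lceil2R^2/\zeta\rceil.$$
Let $\Lambda$ be the set of probability vectors in $(\frac1Q\mathbb Z)^R$. Let $\mathcal T$ be the law of $\tau=\sum_{i=1}^R\lambda_i\sigma^i$, where $\lambda\in\Lambda$ and $\sigma^1,\dots,\sigma^R\in\{\pm1\}^d$ are independent and uniform. Write $\circ$ for the coordinatewise product.

**Lemma 8.** *Let $\|w\|_2^2\le t$, and let $\omega\in[\beta,1]^d$ satisfy $\omega_a\ge2|w_a|$ for all $a$. For any unit vectors $h_1,\dots,h_\rho$,*
$$\Pr_{\tau\sim\mathcal T}\big[\,|\langle h_\ell,\omega\circ\tau-w\rangle|\le\zeta\ \ \forall\ell\,\big]\ \ge\ p_*:=\tfrac14e^{-Rt/\beta^2}(Q+1)^{-R}.$$

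**Proof.** Put $y_a=w_a/\omega_a$. Then $\|y\|_\infty\le\frac12$ and $\|y\|_2^2\le t/\beta^2$. First draw the signs $\sigma^i_a$ independently with means $y_a$. The vectors
$$Z_i=\big(\langle h_\ell,\omega\circ\sigma^i-w\rangle\big)_{\ell\le\rho}\in\mathbb R^\rho$$
are independent, identically distributed and centered. Each entry has variance at most 1.

Fix $\theta\in\mathbb R^\rho$ and let $S=\langle\theta,Z_1\rangle$. We claim that $\Pr[S\ge0]\ge1/12$. This is clear if $S\equiv0$, so assume otherwise.

Each $\sigma^1_a-y_a$ has absolute value at most $3/2$ and variance at least $3/4$. Its fourth moment is therefore at most three times its squared variance. Since $S$ is a linear combination of these independent variables, $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality then gives $\mathbb E|S|\ge(\mathbb ES^2/3)^{1/2}$. On the other hand,
$$\tfrac12\mathbb E|S|=\mathbb E\max\{S,0\}\le\big(\mathbb ES^2\cdot\Pr[S>0]\big)^{1/2}.$$
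This proves the claim.

Apply the sampling bound to halfspaces in $\mathbb R^\rho$, with $\delta=1/13$. If $C_1$ is large, then with probability at least $0.99$ every closed halfspace through the origin contains some $Z_i$. By separation, $0\in\operatorname{conv}\{Z_1,\dots,Z_R\}$.

By Chebyshev's inequality, all $R\rho$ entries of the $Z_i$ have absolute value at most $2R$ with probability at least $3/4$. So both events hold with probability at least $1/2$.

When both hold, take convex coefficients representing 0 and round them to $\lambda\in\Lambda$, changing each by at most $1/Q$. Every entry of $\sum_i\lambda_iZ_i$ then has absolute value at most $2R^2/Q\le\zeta$. These entries are exactly the numbers $\langle h_\ell,\omega\circ\tau-w\rangle$.

Finally, return to uniform signs. The likelihood ratio has second moment $\prod_a(1+y_a^2)^R\le e^{Rt/\beta^2}$. By (1), a suitable $\lambda$ exists with probability at least $\frac14e^{-Rt/\beta^2}$. It is the one drawn with probability at least $(Q+1)^{-R}$. ∎

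### D. The Instance

**Proof of Proposition 6.** Sample $U$ from $\mathcal D$, with the above $Q$, so that (3) holds with probability at least $0.99$. Sample $\Sigma$ from $\mathcal T$ so that, with probability at least $0.99$, it meets every $\rho$-fold test of $\mathcal T$-mass at least $p_*$. By the sampling bound, $d\exp(\Pi^{O(1)})$ points suffice for each. Set
$$V=\{\omega\circ\tau:\ \omega\text{ a safe envelope},\ \tau\in\Sigma\}.$$
All entries have $\Pi^{O(1)}$ bits. Together with the bounds in Steps A and B, this gives the stated running time. Assume that the groups and both samples are as required, which has probability at least $0.97$.

*Satisfiable formulas.* Let $A$ consist of the $k$ genes obtained by restricting one satisfying assignment to the groups. Every $\tau$ lies in $[-1,1]^d$, so safety gives
$$\langle h_A,\omega\circ\tau\rangle\le\frac1k\sum_{a\in A}\omega_a\le\gamma.$$
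By (4), $\mathrm{OPT}_\gamma\ge\mu$.

*Far formulas.* Let $E$ be a $\rho$-fold test with $\operatorname{sens}(E)\ge e^{-t}$. Write its constraints as $\langle h_\ell,x\rangle>c_\ell$ or $\langle h_\ell,x\rangle\ge c_\ell$, with $\|h_\ell\|_2=1$. Put
$$E^-=\{x:\langle h_\ell,x\rangle>c_\ell+\zeta\ \ \forall\ell\}.$$
By (3) and Lemma 4(c),
$$\mathcal D(E^-)\ge e^{-t}/2-\rho C_0\sqrt\zeta=e^{-t}/4.$$
The centroid $w$ of $E^-$ lies in $E^-$. By Lemma 4(b), $\|w\|_\infty\le\frac12$ and $\|w\|_2^2\le(t+\ln4)/2\le t$.

Take the safe envelope $\omega$ given by Lemma 7. The set $\{\tau:\omega\circ\tau\in E\}$ is a $\rho$-fold test, and Lemma 8 shows that its $\mathcal T$-mass is at least $p_*$. It therefore meets $\Sigma$, so $E$ contains a control. ∎

**Proof of Theorem 3.** Suppose such an algorithm exists. Choose $\alpha'>\alpha$ with $\alpha'<1$ or $\alpha'+\kappa<2$. Given a formula with $M$ clauses, let $n=\lceil M^\nu\rceil$ for a small constant $\nu>0$, and set
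$$\gamma=1/n,\qquad b=\lceil n^{\alpha'}\rceil,\qquad t=\lceil n^\kappa\rceil,\qquad\rho=\lceil n^B\rceil.$$
Then $\gamma k=\Theta(n)$, $r=O(n^{\alpha'})$ and $\sqrt{rt}=O(n^{(\alpha'+\kappa)/2})$. So (5) holds for large $M$.

Also $\Pi\le n^{O(1)}$, with an exponent independent of $\nu$. Choose $\nu$ so that $n^\alpha\Pi^C\le\sqrt M$ for large $M$.

Run the reduction and then the algorithm. Accept if the output is a clean $\rho$-fold test of sensitivity at least $e^{-t}$. Satisfiable formulas are accepted with probability at least $0.6$, and far formulas with probability at most $0.1$. The total time is
$$\exp\Big(O\big(\sqrt M\ln M+M^{1-\nu(\alpha'-\alpha)}\big)\Big).$$
A constant number of repetitions now contradicts Fact 5. ∎

## 7. Consequences: Disjoint Subcohorts, Dual Hyperplanes & Specificity

**Extracting Disjoint Subcohorts:** Worah's second algorithm removes the selected cases and searches again. Doing this with Algorithm 1 covers every clean margin-$\gamma$ subcohort at once, up to a small remainder.

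**Corollary 9.** *Let $0<\delta<1$, $L_\delta=\ln(e/\delta)$, $j\ge12L_\delta/\gamma$ and $\eta=\frac\delta8\exp\big(-48L_\delta^2/(\gamma^2j)\big)$. After at most $\lceil\eta^{-1}\ln(1/\delta)\rceil$ rounds, every $(h,c)\in K$ has at most $\delta|U|$ unselected cases with $\langle h,u\rangle\ge c+\gamma$.*

**Proof.** Otherwise the remaining instance has $\mathrm{OPT}_\gamma\ge\delta$ in every round. By Theorem 1(a), each round removes at least a fraction $\eta$ of the remaining cases. At most $\delta|U|$ cases then remain, a contradiction. ∎

For fixed $\delta$ and $1\le\alpha<2$, this uses $\exp(O(\gamma^{\alpha-2}))$ tests and time $N^{O(\gamma^{-\alpha})}$. Under rSH, the power $2-\alpha$ cannot be reduced when $\delta\le1/10$. Otherwise the most sensitive of these tests would contradict Theorem 3 with $\mu=1/5$.

- ▶ **Few Genes:** Sampling $O(\gamma^{-2}\log(|U|+|V|))$ coordinates from the output $h$, as in Maurey's method, changes every patient's score by less than $\gamma/4$ with constant probability. With threshold $c+\gamma/4$, the sampled test is then clean and keeps all selected cases.
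- ▶ **Dual Hyperplanes:** Take $\alpha=0$ in Theorem 3. Under rSH, when $\gamma$ is part of the input, no polynomial-time method guarantees a clean single or dual test with any constant fraction of $\mathrm{OPT}_\gamma$.
- ▶ **Boolean Combinations:** A Boolean combination of $\rho$ tests is a union of at most $2^\rho$ $\rho$-fold tests. For $\alpha<1$, the constant $\kappa$ is arbitrary and absorbs this factor. So in that range Theorem 3 covers all Boolean combinations of $\mathrm{poly}(1/\gamma)$ tests.
- ▶ **Specificity:** Repeat every control $|U|^2$ times. Any rule that is not clean then has specificity at most $1/|U|$, where specificity is Worah's ratio of selected cases to selected patients. On such unbalanced cohorts, Theorem 3 holds with any fixed positive specificity in place of "clean".

## 8. Caveats & Future Work

> **Caveat: Worst-Case Results**
>
> All guarantees concern the given sample, and no clinical data were analyzed. The lower bounds require many genes and small margins or rare subcohorts. They do not say that a particular 20-gene panel is hard to optimize. Theorem 3 depends on rSH, while Theorems 1 and 2 are unconditional.

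- ▶ **1. Dual Tests as the Benchmark:** Our algorithm competes with the best single test. We have not determined the trade-off for competing with the best intersection of two.
- ▶ **2. Contaminated Benchmarks:** We also leave open the trade-off on balanced cohorts when the optimal test may select a constant fraction of the controls.
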